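# Spectral Learning of Arbitrary PCFGs from Unparsed Sentences and a Critic, in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns from unparsed sentences of bounded length, drawn from any PCFG or latent-variable PCFG. It is helped by a critic, who may object to the current model by supplying a black-box test on which model and data disagree. With no singular value condition, and in quasi-polynomial time, the algorithm reaches a model that the critic accepts. The model is a tensor grammar of quasi-polynomial size, not in general a PCFG, and it makes no calls to the tests. It follows that every such distribution can be learned in total variation, in quasi-polynomial time, from sentences and queries that ask which of two sentences is more probable.

## 1 Introduction

Learning a probabilistic grammar means estimating structure that the data do not display. Cohen et al. (2012) showed that for latent-variable PCFGs (L-PCFGs) this can be done by linear algebra, avoiding the local optima of EM. Their method needs a skeletal tree for each training sentence, hand-chosen feature functions, and a lower bound on the singular values that those features produce.

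These requirements cannot simply be dropped. Even finite-state grammars can encode noisy parity (Kearns et al., 1994; Mossel and Roch, 2005), for which no quasi-polynomial algorithm is known. In these hard instances, however, nobody knows how to tell the data from the uniform distribution. This suggests a sharper question. Is there a grammar for which the defects of a model are easy to *detect* but hard to *repair*? For general distributions this happens: it is easy to see that a model produces invalid digital signatures, and hard to make it produce new valid ones.

We prove that, up to quasi-polynomial factors, it never happens for context-free grammars, even when the trees are hidden. Consider any PCFG in Chomsky normal form with $s$ non-terminals and $n$ words, conditioned on sentence length at most $N$. The learner sees sentences and proposes models. A critic inspects each model, and either accepts it or returns a test with values in $[-1,1]$ whose expectations under model and data differ by at least $\epsilon$. With probability $1-\delta$, our learner is accepted after

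$$(snN/\epsilon\delta)^{O(\log^2 N)}$$

sentences, test evaluations and arithmetic operations (theorem 3). The model has size $(snN/\epsilon\delta)^{O(\log N)}$, however complex the tests were.

Three consequences follow for these distributions, each in quasi-polynomial time. The log-loss of any language model whose sentence probabilities can be queried can be matched by an explicit model. Sentences and pairwise probability comparisons suffice for learning in total variation. Finally, learning reduces to goodness-of-fit testing. These results concern the distribution over sentences; we do not recover the original rules or trees.

The proof has three parts:

- *A balanced tensor form.* Section 5 describes an inside algorithm over spans that may have a gap. Theorem 1 shows that most of the distribution decomposes, in logarithmic depth, into pieces that are dominated by observable marginals.
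- *Observable representations without a singular value condition.* Section 6 constructs features that are automatically well conditioned. Theorem 2 shows that a test exposing an error on one span either yields a useful feature there, or can be restricted to expose an error one level down.
- *The learning algorithm.* Since the trees are hidden, the learner cannot tell where the error lies. Section 7 has it guess, with a probability that decreases geometrically with depth. Theorem 3 bounds the number of objections.

## 2 Related Work

Our starting point is the tensor form of Cohen et al. (2012), which builds on Hsu et al. (2009). For unparsed sentences, Hsu et al. (2012) and Clark and Fijalkow (2020) give consistent estimators for restricted classes of grammars. Bailly et al. (2013) reduce estimation to a low-rank completion problem.

Queries remove the need for separation conditions in finite-state models (Angluin, 1987; Kakade et al., 2023; Liu and Moitra, 2024). Golowich et al. (2025) treat models of low logit rank. These methods rely on a low-rank matrix indexed by prefixes and suffixes. For the uniform distribution on even-length palindromes, the matrix of probabilities has rank $n^{N/2}$. Sakakibara (1990) learns context-free grammars using queries about trees. With queries about strings and an arbitrary example distribution, the problem is cryptographically hard (Angluin and Kharitonov, 1995). We know of no published quasi-polynomial algorithm for arbitrary PCFGs from unparsed sentences, even with exact probability queries.

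Our protocol is the generator–discriminator game of Bousquet et al. (2020); see also Trevisan et al. (2009) and Dwork et al. (2021). Multiplicative weights wins this game in few rounds for any distribution. However, its model calls the tests, and in general cannot be sampled efficiently. Alvarez-Melis et al. (2022) and Cao and Vempala (2025) boost language models against distinguishers for the next token or the next $k$ tokens. De et al. (2015) and Kalavasis et al. (2026) study learning to sample from uniform positive examples, and prove hardness results using signatures. Carmosino et al. (2016) turn distinguishers into learners for Boolean circuits.

Several of our tools are borrowed:

- Theorem 1 adapts the depth reduction of Valiant et al. (1983).
- The energy argument follows Frieze and Kannan (1999).
- Restrictions are chosen by length-squared sampling (Frieze et al., 2004).
- Lemma 2 uses greedy likelihood steps in the manner of Li and Barron (1999).
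- Keeping a subspace that serves every structured target resembles the matrix product state learner of Bakshi et al. (2025), where the order of the variables and the inner product are given.

## 3 Notation

We write $[n]=\{1,\dots,n\}$. A *measure* is a non-negative function on a finite set. For real functions $\mu$ and $f$ on that set, let $\mu(f)=\sum_z\mu(z)f(z)$ and $\|\mu\|_1=\sum_z|\mu(z)|$. The first notation applies coordinatewise to vector-valued and matrix-valued functions.

A measure $\mu$ has *mass* $\mu(1)$, and defines the seminorm $\|f\|_\mu=\mu(f^2)^{1/2}$. If its mass is at most 1, then to *draw from* $\mu$ is to return each $z$ with probability $\mu(z)$, and to fail otherwise.

For vectors, $\|c\|$ is the Euclidean norm and $\|c\|_\Sigma=(c^\top\Sigma c)^{1/2}$. Running time counts oracle calls and operations on real numbers, including square roots, logarithms and biased coin flips.

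## 4 Grammars and Critics: Basic Definitions

Consider a grammar with at most $s$ non-terminals, a start symbol, and vocabulary $[n]$. Its rules have the form $a\to b\,c$ or $a\to x$, and carry arbitrary non-negative weights. The weight of a derivation is the product of the weights of its rules.

Fix $N\ge2$ such that derivations with $N$ words have positive total weight. Normalizing these weights gives a random derivation. We call the distribution $p$ of its sentence, on $[n]^N$, a *context-free source*. For $S\subseteq[N]$, let $p_S$ be the marginal of $p$ on the positions in $S$.

The definition covers the following cases.

- An L-PCFG with non-terminals $\mathcal N$ and $m$ hidden states, conditioned on length $N$, is a source with $s=m|\mathcal N|+1$.
- Conditioning on length *at most* $N$ is handled by appending a padding word, using rules of weight 1.
- Observed skeletal trees are handled by writing each tree as its sequence of rules. Each production then also emits the name of its skeletal rule, which enlarges the grammar polynomially.

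**Definition 1** A *test* is a function $f:[n]^N\to[-1,1]$. An *$\epsilon$-critic* receives the description of a function $\hat p:[n]^N\to\mathbb R$. It either accepts, or objects by returning a test $f$ with $|p(f)-\hat p(f)|\ge\epsilon$.

The critic may be randomized, adaptive and computationally unbounded. The learner knows $s,n,N,\epsilon$, can draw independent sentences from $p$, and can evaluate a returned test at points of its choice. Memorizing the training data does not work in general, because the critic can test for the sentences that the model omits.

## 5 Tensor Form of a Balanced Inside Algorithm

A *span* is a subset of $[N]$ that is a union of at most two intervals; the empty set is included. There are at most $J=(N+1)^4$ spans. Let $H=4\lceil\log_2N\rceil$.

A *node* is a pair $v=(t,S)$, with $S$ a span and $t\in\{0,\dots,H\}$ its *depth*. The *root* is $(0,[N])$. A node is *terminal* if $|S|\le1$ or $t=H$, and *inner* otherwise.

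A *split* of an inner node $(t,S)$ is an ordered pair of nodes $v'=(t+1,S')$ and $v''=(t+1,S'')$ such that $S$ is the disjoint union of $S'$ and $S''$. An inner node has between 1 and $J$ splits, and the reverse of a split is a split. Given a split, we write $z\in[n]^S$ as $(z',z'')$.

> **Parameters:** vectors $c_{v,1},\dots,c_{v,k_v}$ for each inner node $v$ (the *list* at $v$), and a vector $\hat\alpha$.
>
> **Algorithm:** compute vectors $\beta_v(z)$, from depth $H$ to depth 0.
>
> - If $|S|\le1$, then $\beta_v(z)$ is half the indicator vector of $z$. At other terminal nodes, $\beta_v$ has no coordinates.
> - If $v$ is inner, let $\omega_v(z)\in\mathbb R^{d_v}$ be the concatenation, over all splits, of $\beta_{v'}(z')\otimes\beta_{v''}(z'')$. Set $\beta_{v,j}(z)=c_{v,j}\cdot\omega_v(z)$.
>
> **Return:** $\hat p(x)=\hat\alpha\cdot\beta_{\rm root}(x)$.
>
> *Figure 1: A tensor grammar.*

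Figure 1 defines our models. Every term in $\hat p(x)$ uses each position exactly once. Sums of $\hat p$ over any set of positions are therefore obtained by summing the corresponding terminal vectors.

The values $\hat p(x)$ may be negative, but they yield a distribution as follows. Let $q_0$ generate words from left to right, choosing each word with probability proportional to the positive part of the resulting prefix sum of $\hat p$. If all these positive parts vanish, it chooses uniformly. For $\eta\in(0,1/2)$, the *associated distribution* is

$$q=(1-\eta)q_0+\eta n^{-N}.$$

It can be evaluated and sampled exactly, in time polynomial in the size of the tensor grammar.

**Lemma 1** *If $|p(f)-\hat p(f)|\le\eta$ for $f=1$ and for $f=\operatorname{sign}\hat p$, then $\|q-\hat p\|_1\le5\eta$.*

The next theorem contains everything that we use about context-free grammars. Let $I=6s^5J^2$.

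**Theorem 1** *For every context-free source $p$ and every $\kappa\ge1$, there are families $\mathcal A_v$ of measures on $[n]^S$, one family for each node $v=(t,S)$, such that:*

1. *The families at any one depth have at most $I$ members in total. If $t=H$ and $|S|\ge2$, then $\mathcal A_v$ is empty.*
2. *Every $A\in\mathcal A_v$ satisfies $A(1)\le1$ and $A\le\kappa p_S$.*
3. *If $v$ is inner, every $A\in\mathcal A_v$ equals $\sum_iw_i\,A_i'\times A_i''$, with $w_i\ge0$ and $\sum_iw_i\le1$. Here $A_i'\in\mathcal A_{v'}$ and $A_i''\in\mathcal A_{v''}$, for a split $(v',v'')$ that depends on $i$.*
4. *The root family contains a measure $p^\circ\le p$ of mass at least $1-I/\kappa$.*

*Proof:* See section 9.1. ∎

These families appear only in the analysis. The learner cannot sample from their members, and never identifies them.

## 6 Estimating the Tensor Model

In this section we assume that each estimate is within its stated tolerance. Section 9.4 accounts for failures. Fix $\lambda\in(0,1/4]$.

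### 6.1 Measures Underlying the Approach

At each inner node we fit an explicit measure $Q_v$ of mass at most $1/4$. We also define a measure $\Lambda_v$ at every node, which determines the norm of a test. At terminal nodes, $\Lambda_v=p_S$. At inner nodes,

$$\Gamma_v=\tfrac12p_S+\tfrac12\operatorname*{avg}_{(v',v'')}\Lambda_{v'}\times\Lambda_{v''},\qquad \Lambda_v=\tfrac12\Gamma_v+\tfrac12Q_v, \tag{1}$$

where the average is over splits. A draw from $\Lambda_v$ thus splices fragments of real sentences with synthetic fragments. The mass of $\Lambda_v$ lies in $[1/4,1]$.

We would like to use $\omega_v/\Lambda_v$ as a feature vector, but $\Lambda_v$ cannot be evaluated. We use

$$\psi_v=\omega_v/Q_v$$

instead, with $0/0=0$. Figure 2 adjusts $Q_v$ until no combination of these features is much larger under $\Gamma_v$ than under $Q_v$. This is an eigenvalue condition, and any violation of it gives a way to improve $Q_v$.

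> **Fit$(v)$:** (subscripts $v$ are omitted)
>
> If $d=0$, set $Q=0$ and stop. Otherwise let $M=\frac1d\sum_{i=1}^d|\omega_i|$, $B=d/\sqrt\lambda$ and $\tau=1/(2B^2)$. Start with $Q=M$, and repeat:
>
> 1. With $\psi=\omega/Q$, compute symmetric estimates $\hat\Omega$ of $Q(\psi\psi^\top)$ and $\hat\Gamma$ of $\Gamma(\psi\psi^\top)$, each within $\lambda$ in spectral norm. Set $\Sigma=\hat\Omega+2\lambda\,\mathrm{Id}$.
> 2. If $\hat\Gamma\preceq49\Sigma$, stop.
> 3. Find $c$ with $\|c\|_\Sigma=1$ and $c^\top\hat\Gamma c>49$. Replace $Q$ by $(1-\tau)Q+\tau\left(\tfrac12M+\tfrac18(c\cdot\psi)^2Q\right)$.
>
> *Figure 2: Constructing the features at a node.*

**Lemma 2** *Suppose that every coordinate of $\beta$ at the next depth has $\ell_1$ norm at most $1/2$, and that $d\ge1$. Then Fit stops after at most $4B^2\ln B$ updates. Throughout, $M/2\le Q\le B^2M$ and $Q(1)\le1/4$. At the end,*

$$\lambda\,\mathrm{Id}\preceq\Sigma-Q(\psi\psi^\top)\preceq3\lambda\,\mathrm{Id},\qquad\Gamma(\psi\psi^\top)\preceq50\Sigma, \tag{2}$$

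*and every vector $c$ satisfies*

$$|c\cdot\omega|\le B\|c\|_\Sigma M,\qquad\|c\cdot\omega\|_1\le\tfrac12\|c\|_\Sigma. \tag{3}$$

When $d=0$, the list at $v$ is empty and (2) and (3) are vacuous. The constant 50 depends on neither the dimension nor the depth. This is what keeps the loss at each level polynomial.

### 6.2 Observable Representations

The list at $v$ will always be orthonormal with respect to $\Sigma_v$. By (3), each $\beta_{v,j}$ then has $\ell_1$ norm at most $1/2$. Hence the hypothesis of lemma 2 holds at every depth.

Define features $\phi_{v,j}=c_{v,j}\cdot\psi_v$ at inner nodes, and $\phi_v=4\beta_v$ at terminal nodes. The *representation* of a measure $A$ at $v$ is

$$\tilde A=A(\phi_v)\cdot\beta_v.$$

It is linear in $A$, and $\tilde A=A$ when $|S|\le1$. The representation of $p$ at the root can be estimated directly from sentences.

**Lemma 3** *Let $\kappa\ge1$, $A(1)\le1$ and $A\le\kappa p_S$. Then $\|A(\phi_v)\|^2\le100\kappa$. For every real function $f$, both $|A(f)|$ and $|\tilde A(f)|$ are at most $15\sqrt\kappa\,\|f\|_{\Lambda_v}$.*

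Fix $\kappa$ and the families of theorem 1. Define the *error* of a function at $v$, and the *energy* of $v$, by

$$\operatorname{err}_v(f)=\max_{A\in\mathcal A_v}\big(A(f)-\tilde A(f)\big)^2,\qquad\mathcal E_v=\sum_{A\in\mathcal A_v}\|A(\phi_v)\|^2.$$

An empty maximum is zero, so the error vanishes at all terminal nodes.

> **Project$(v,f)$:** Compute $\hat b$ with $\|\hat b-\omega_v(f)\|\le\lambda$. Return $c=\Sigma_v^{-1}\hat b$.
>
> **Append$(v,c)$:** Let $c^\perp$ be the component of $c$ that is $\Sigma_v$-orthogonal to the list at $v$. If $c^\perp\ne0$, add $c^\perp/\|c^\perp\|_{\Sigma_v}$ to the list.
>
> **Slice$(v,f,c)$:** Let $r=f-c\cdot\psi_v$, and let $W_{\max}$ be an upper bound on $\max r^2+2$. Repeat until a value is returned:
>
> 1. Choose a split $(v',v'')$ uniformly, and draw $z''$ from $\Lambda_{v''}$. If the draw fails, start again.
> 2. By sampling, compute $W$ such that $1\le W-\|r(\cdot,z'')\|_{\Lambda_{v'}}^2\le2$.
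> 3. With probability $W/W_{\max}$, return $v'$ and $f'=r(\cdot,z'')/\sqrt W$.
>
> *Figure 3: Operations on tests.*

**Theorem 2** *Let $K=2\cdot10^6\kappa J$. Let $v$ be inner, $\|f\|_{\Lambda_v}\le1$ and $c=\mathrm{Project}(v,f)$. Let $\Delta\ge0$ be the increase in $\mathcal E_v$ that $\mathrm{Append}(v,c)$ would produce, and let $(v',f')=\mathrm{Slice}(v,f,c)$. Then $\|c\|_{\Sigma_v}\le2$, $\|f'\|_{\Lambda_{v'}}\le1$, and*

$$\operatorname{err}_v(f)\le12\Delta+K\,\mathbf E[\operatorname{err}_{v'}(f')]+K^2\lambda,$$

*where the expectation is over the randomness of Slice.*

*Proof:* See section 9.3. ∎

## 7 Deriving the Learning Algorithm

Figure 4 gives the learner. With $K$ as in theorem 2, its parameters are

$$\kappa=I(120/\epsilon)^2,\qquad\lambda=\frac{\epsilon^2}{8K^{H+2}},\qquad\gamma=\frac{\epsilon^2}{96K^H},\qquad L=\frac{800\kappa IH}{\gamma}.$$

Adding a vector at one depth changes the features at all shallower depths, so the learner discards the lists there. Deep updates are made rare enough that this loss is smaller than the expected gain.

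> **Inputs:** $s,n,N,\epsilon$; sentences from $p$; an $\epsilon$-critic.
>
> **(Step 0: Initialization)** Make all lists empty. Run Fit at all inner nodes, deepest first.
>
> **(Step 1: Proposal)** Compute $\hat\alpha$ with $\|\hat\alpha-p(\phi_{\rm root})\|\le\epsilon/4$, and propose $\hat p=\hat\alpha\cdot\beta_{\rm root}$. If the critic accepts, stop. Otherwise let $f$ be its test, and let $v$ be the root.
>
> **(Step 2: Descent)** Draw $T\in\{0,\dots,H\}$ with $\Pr[T=t]\propto L^{-t}$. While $v$ is inner and has depth less than $T$, replace $(v,f)$ by $\mathrm{Slice}(v,f,\mathrm{Project}(v,f))$.
>
> **(Step 3: Update)** If $v$ is inner, run $\mathrm{Append}(v,\mathrm{Project}(v,f))$.
>
> **(Step 4: Reset)** For $t=T-1,\dots,0$, empty the list and run Fit at every inner node of depth $t$. Go to step 1.
>
> *Figure 4: The learning algorithm.*

**Theorem 3** *Let $p$ be any context-free source with parameters $s,n,N$. Let $\epsilon,\delta\in(0,1/2)$ and $U=snN/(\epsilon\delta)$. Against any $\epsilon$-critic, with probability at least $1-\delta$, the algorithm in figure 4 stops with an accepted model after $U^{O(\log^2N)}$ sentences, test evaluations and operations. On the same event, every proposal is a tensor grammar with $U^{O(\log N)}$ parameters.*

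*Proof:* See section 9.4. ∎

In each corollary below, $p$ is any context-free source and the learner receives sentences from $p$. It outputs the distribution $q$ associated with a tensor grammar. The time, size and success probability are as in theorem 3, and $q$ makes no oracle calls. Proofs are in section 9.5.

**Corollary 1 (matching any language model)** *Given an oracle for the values $r(x)$ of an arbitrary distribution $r$ on $[n]^N$, one can find $q$ such that*

$$\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|r)+\epsilon\qquad\text{and}\qquad\|p-q\|_1\le2\|p-r\|_1+\epsilon.$$

Taking $r=p$ gives learning from sentences and probability queries. In general, $r$ need not be close to $p$ or have any grammatical structure.

**Corollary 2 (learning from comparisons)** *Given an oracle that answers whether $p(x')\le p(x)$, one can find $q$ with $\|p-q\|_1\le\epsilon$. In particular, the uniform distribution on the length-$N$ sentences of an unambiguous grammar in Chomsky normal form can be learned from uniform positive examples and membership queries.*

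**Corollary 3 (learning reduces to testing)** *Let $\mathcal D$ be a randomized algorithm that receives the description of $q$ and $\ell$ sentences. Using $\mathcal D$ as an oracle, and with $\ell U$ in place of $U$, one can find $q$ such that*

$$\Big|\Pr_{x_1,\dots,x_\ell\sim p}[\mathcal D(q,x_1,\dots,x_\ell)\text{ accepts}]-\Pr_{x_1,\dots,x_\ell\sim q}[\mathcal D(q,x_1,\dots,x_\ell)\text{ accepts}]\Big|\le\epsilon.$$

For example, suppose that $\mathcal D$ is a goodness-of-fit test. That is, it accepts a model's own sentences with probability at least $2/3$, and accepts sentences from $p$ with probability at most $1/3$ whenever $\|p-q\|_1>\epsilon'$. Corollary 3 with $\epsilon=1/4$ then gives $\|p-q\|_1\le\epsilon'$.

## 8 Discussion

Cohen et al. (2012) left the choice of features to experiment. Theorem 3 shows that, at quasi-polynomial cost, any procedure that finds errors in a model can supply the features. The same procedure also takes the place of the trees and the singular value condition. The guarantee is only as strong as the critic: on noisy parity, an efficient critic may accept the uniform distribution.

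The algorithm is not practical as stated, and we do not know whether polynomial time is possible. We also leave open whether the output can be made a PCFG, and whether the theorem extends to data that are only close to a context-free source.

## 9 Proofs

### 9.1 Proof of Theorem 1

We define three kinds of *item*. Each has a span and a set of *pieces*, which are partial derivations.

- For a non-terminal $a$ and an interval $X$, the pieces of $(a,X)$ are the derivations from $a$ that cover $X$. The span is $X$.
- For intervals $Y\subseteq X$, the pieces of $(a,X,b,Y)$ are the derivations from $a$ that cover $X$, except for an unexpanded vertex $b$ that stands for $Y$. This vertex is the *gap*, and the span is $X\setminus Y$. If $X=Y$ and $a=b$, there is one trivial piece, of weight 1.
- A *branch item* $(a,\iota',\iota'')$ consists of a rule from $a$ whose children are the roots of two adjacent items of the first two kinds, at most one of them with a gap. Its pieces are formed from that rule, a piece of $\iota'$ and a piece of $\iota''$. Its span is the union of their spans.

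Call the first two kinds *plain*. There are at most $2s^2J$ plain items, and so at most $I$ items in all. We ignore items whose pieces have total weight zero. Let $D_\iota$ be the distribution on the pieces of $\iota$ that is proportional to weight.

*Decomposition.* For a branch item, $D_\iota$ is the product of the distributions of its two children.

Now take a plain item whose span has $\ell\ge2$ positions. In each of its pieces, the vertices with more than $\ell/2$ of the piece's words below them form a path from the root. If there is no gap, let the *pivot* be the lowest such vertex. Otherwise let it be the lowest such vertex that is an ancestor of the gap. The pivot has at least two words below it, so its rule is binary.

Cutting at the pivot gives a top piece, which has one gap and fewer than $\ell/2$ words, and a piece of a branch item. Whether the cut vertex is the pivot depends only on the two resulting items. The pieces of $\iota$ are therefore a disjoint union of full Cartesian products, on which weights multiply. Hence $D_\iota$ is a mixture of products $D_{\iota'}\times D_{\iota''}$, where the spans of $\iota'$ and $\iota''$ partition the span of $\iota$.

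Apply this recursively, stopping at spans with at most one position.

*Depth.* The children of the pivot have at most $\ell/2$ words each, with one possible exception: the gapless child, when the original piece has a gap. That child is itself a gapless piece, so its own decomposition has no exception.

Thus, within four steps, every chain either stops or reaches a plain item with at most half as many words. All chains from the root item stop within $H$ steps.

*Domination.* An item *occurs* in a full derivation if the derivation contains one of its pieces at the stated positions. Conditioned on this event, the piece has distribution $D_\iota$, because the weight of the rest of the derivation factors out. Call $\iota$ *rare* if it occurs with probability less than $1/\kappa$.

Let $A_\iota(z)$ be the $D_\iota$-probability that a piece has words $z$ and that its recursive decomposition uses no rare item, counting $\iota$ itself. Then $A_\iota=0$ if $\iota$ is rare. Otherwise,

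$$p_S\ge\Pr[\iota\text{ occurs}]\,A_\iota\ge A_\iota/\kappa.$$

For an item that is not rare, the mixture identity for $D_\iota$ gives the same identity for $A_\iota$.

Let $\mathcal A_{(t,S)}$ consist of the $A_\iota$ for items with span $S$ that can be reached from the root item in exactly $t$ steps. Properties 1–3 follow.

Every item used in decomposing a derivation occurs in that derivation. By the union bound, a rare item is used with probability at most $I/\kappa$. The measure of the root item therefore satisfies property 4. ∎

### 9.2 Proofs of Lemmas 1–3

*Proof of lemma 1:* We have $\|\hat p\|_1\le1+\eta$ and $|\hat p(1)-1|\le\eta$. So the negative part of $\hat p$ has mass at most $\eta$.

Let $u_i$ be the positive part of the prefix sums of length $i$. For every prefix $y$ we have $u_{i-1}(y)\le\sum_xu_i(yx)$. Extending $u_{i-1}$ by one step of $q_0$ therefore gives a measure at $\ell_1$ distance $u_i(1)-u_{i-1}(1)$ from $u_i$. Such extensions do not increase $\ell_1$ distances, so

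$$\|q_0-u_N\|_1\le|1-\hat p(1)|+u_N(1)-\hat p(1)\le2\eta.$$

Finally, $\|u_N-\hat p\|_1\le\eta$ and $\|q-q_0\|_1\le2\eta$. ∎

*Proof of lemma 2:* Each $|\omega_i|$ has mass at most $1/4$, so $M(1)\le1/4$. The stated bounds on $Q$ thus hold initially. Suppose that they hold at the start of an iteration.

The first part of (2) is immediate from step 1. It gives $\|c\|\le\|c\|_\Sigma/\sqrt\lambda$, and hence the first part of (3). The second part of (3) follows from Cauchy–Schwarz:

$$\|c\cdot\omega\|_1=Q(|c\cdot\psi|)\le Q(1)^{1/2}\|c\cdot\psi\|_Q\le\tfrac12\|c\|_\Sigma.$$

If the procedure stops, then $\Gamma(\psi\psi^\top)\preceq49\Sigma+\lambda\,\mathrm{Id}\preceq50\Sigma$.

Otherwise let $g=c\cdot\psi$, for the vector $c$ of step 3. Then

$$Q(g^2)\le1,\qquad|g|\le2B,\qquad g^2Q\le2B^2M,\qquad\Gamma(g^2)\ge48.$$

The first and third inequalities show that the update preserves the bounds on $Q$.

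Where $M>0$, the update multiplies $Q$ by at least $(1-\tau)(1+\tau g^2/8)$. Since $\tau\le1/2$ and $\tau g^2/8\le1/4$, the logarithm of this factor is at least $-2\tau+\tau g^2/16$. Consequently

$$\sum_{z:M(z)>0}\Gamma(z)\ln\frac{Q(z)}{M(z)}$$

increases by at least $-2\tau+3\tau=\tau$. It starts at zero and never exceeds $2\ln B$, so there are at most $4B^2\ln B$ updates. ∎

*Proof of lemma 3:* At every node $p_S\le4\Lambda_v$, so

$$A(f)^2\le A(f^2)\le4\kappa\|f\|_{\Lambda_v}^2.$$

At a terminal node, $\|A(\phi_v)\|\le2$ and $\tilde A$ is either $A$ or zero, which proves the lemma there.

At an inner node, take any vector $y$ and put $c=\sum_jy_jc_{v,j}$, so that $\|c\|_\Sigma=\|y\|$. By (1) and (2),

$$(y\cdot A(\phi_v))^2\le A\big((c\cdot\psi)^2\big)\le2\kappa\,\Gamma\big((c\cdot\psi)^2\big)\le100\kappa\|y\|^2.$$

This proves the first claim. Next, since $Q\le2\Lambda_v$, every $c$ satisfies

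$$|c\cdot\omega(f)|=|Q((c\cdot\psi)f)|\le\sqrt2\,\|c\|_\Sigma\|f\|_{\Lambda_v}. \tag{4}$$

Taking $y=A(\phi_v)$ gives $|\tilde A(f)|\le10\sqrt{2\kappa}\,\|f\|_{\Lambda_v}$. ∎

### 9.3 Proof of Theorem 2

We omit the subscript $v$, and write $e_A=A-\tilde A$.

*The residual.* Let $b=\omega(f)$. By (4), $\|b\|_{\Sigma^{-1}}\le\sqrt2$. By (2), $\|\hat b-b\|_{\Sigma^{-1}}\le\sqrt\lambda$. Hence $\|c\|_\Sigma\le2$ and $\|c\|\le2/\sqrt\lambda$.

Equations (1) and (2) give $\|c\cdot\psi\|_\Lambda^2\le102$. The residual $r=f-c\cdot\psi$ therefore has

$$\|r\|_\Lambda\le12. \tag{5}$$

Moreover, $\omega(r)=(b-\hat b)+(\Sigma-Q(\psi\psi^\top))c$, so

$$\|\omega(r)\|\le\lambda+6\sqrt\lambda\le7\sqrt\lambda. \tag{6}$$

*The error at this node.* Write $c=\sum_jy_jc_j+c^\perp$. Then $y_j=c_j\cdot\hat b$, whereas $\beta_j(f)=c_j\cdot b$. By orthonormality, $\|y-\beta(f)\|\le\sqrt\lambda$. For $A\in\mathcal A_v$ we have

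$$e_A(f)=A(r)+A(c^\perp\cdot\psi)+A(\phi)\cdot(y-\beta(f)).$$

If $c^\perp\neq0$, Append increases $\|A(\phi)\|^2$ by $A(c^\perp\cdot\psi)^2/\|c^\perp\|_\Sigma^2$. Since $\|c^\perp\|_\Sigma\le2$, the middle term has absolute value at most $2\sqrt\Delta$. Lemma 3 bounds the last term, giving

$$|e_A(f)|\le|A(r)|+2\sqrt\Delta+10\sqrt{\kappa\lambda}. \tag{7}$$

*The error one level down.* Define

$$X=\sum_{(v',v'')}\sum_{z''}\Lambda_{v''}(z'')\operatorname{err}_{v'}\big(r(\cdot,z'')\big),$$

where the outer sum is over splits. Consider one product $A'\times A''$ in the decomposition of $A$ given by theorem 1. We have

$$A'\times A''=e_{A'}\times A''+\tilde A'\times e_{A''}+\tilde A'\times\tilde A''.$$

Apply each term to $r$.

- The first gives $A''$ applied to the function $z''\mapsto e_{A'}(r(\cdot,z''))$. This function has $\Lambda_{v''}$-norm at most $\sqrt X$. By lemma 3, the term is at most $15\sqrt{\kappa X}$ in absolute value.
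- The second has the same bound, using the reversed split and the bound on $\tilde A'$ in lemma 3.
- The third is the inner product of $A'(\phi_{v'})\otimes A''(\phi_{v''})$ with one block of $\omega(r)$. By lemma 3 and (6), it is at most $700\kappa\sqrt\lambda$ in absolute value.

The mixture weights sum to at most 1, so $|A(r)|\le30\sqrt{\kappa X}+700\kappa\sqrt\lambda$. Substituting in (7) and squaring gives

$$\operatorname{err}_v(f)\le12\Delta+2700\kappa X+3\cdot710^2\kappa^2\lambda. \tag{8}$$

*The slice.* The choice of $W$ ensures that $\|f'\|_{\Lambda_{v'}}\le1$. Let $Z$ be the expected value of $W$ in one iteration of Slice, counting a failed draw as zero. By (1) and (5),

$$Z\le\operatorname*{avg}_{(v',v'')}(\Lambda_{v'}\times\Lambda_{v''})(r^2)+2\le4\cdot144+2=578.$$

Rejection sampling reweights each outcome of an iteration by $W/Z$. Dividing the slice by $\sqrt W$ divides its error by $W$. These factors of $W$ cancel, and there are at most $J$ splits, so

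$$\mathbf E[\operatorname{err}_{v'}(f')]\ge\frac{X}{578J}.$$

Substituting in (8) proves the theorem. ∎

### 9.4 Proof of Theorem 3

We first analyze an ideal run, in which any estimate outside its tolerance is replaced by a value within it.

*An objection gives an error at the root.* Let $f$ be the critic's test, so that $\|f\|_{\Lambda_{\rm root}}\le1$. By (3) and orthonormality, $\|\beta_{\rm root}(f)\|\le1/2$. Hence $|\hat p(f)-\tilde p(f)|\le\epsilon/8$.

Put $\rho=I/\kappa=(\epsilon/120)^2$. The measure $(p-p^\circ)/\rho$ has mass at most 1 and is at most $p/\rho$. Lemma 3, with $1/\rho$ in place of $\kappa$, gives

$$|e_{p-p^\circ}(f)|\le30\sqrt\rho=\epsilon/4.$$

Since $|p(f)-\hat p(f)|\ge\epsilon$, we obtain $|e_{p^\circ}(f)|\ge\epsilon/2$. Thus $\operatorname{err}_{\rm root}(f)\ge\epsilon^2/4$.

*The error gives an expected gain.* Imagine continuing the descent to a terminal node, independently of $T$. For $t<H$, let $\Delta_t$ be the gain in energy that Append would produce at depth $t$ of this descent. Set $\Delta_t=0$ if a terminal node has been reached by then.

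Apply theorem 2 at successive depths. The error at terminal nodes is zero, so

$$\frac{\epsilon^2}{4}\le\sum_{t<H}K^t\big(12\,\mathbf E\Delta_t+K^2\lambda\big)\le12K^H\sum_{t<H}\mathbf E\Delta_t+\frac{\epsilon^2}{8}.$$

Therefore $\sum_{t<H}\mathbf E\Delta_t\ge\gamma$.

*The number of objections.* Let $\Phi_t$ be the total energy of the inner nodes at depth $t$. By theorem 1 and lemma 3, $0\le\Phi_t\le100\kappa I$. Define

$$\Phi=\sum_{t<H}L^t\Phi_t.$$

If $T=t$, then $\Phi_t$ increases by $\Delta_t$. Indeed, $Q_v$, $\Sigma_v$ and the existing features at depth $t$ are unchanged. If $T<t$, then $\Phi_t$ is unchanged. If $T>t$, it decreases by at most $100\kappa I$.

Now $\Pr[T=t]\ge L^{-t}/2$ and $\Pr[T>t]\le2L^{-t-1}$. Conditioned on the past and on the critic's test, the expected increase in $\Phi$ is at least

$$\frac12\sum_{t<H}\mathbf E\Delta_t-\frac{200\kappa IH}{L}\ge\frac\gamma4.$$

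Since $0\le\Phi\le100\kappa IL^H$, the expected number of objections is at most $400\kappa IL^H/\gamma\le L^{H+1}$. With probability at least $1-\delta/4$, there are at most

$$R=\lceil4L^{H+1}/\delta\rceil$$

objections. As $L=U^{O(\log N)}$, we have $R=U^{O(\log^2N)}$.

*The size of the model.* A list at depth $t<H$ grows by at most one when $T=t$, and is emptied when $T>t$. Also, $\Pr[T>t\mid T\ge t]\ge1/(2L)$.

Take a union bound over depths and starting rounds. With probability at least $1-\delta/4$, no list exceeds length

$$k=\lceil2L\ln(4HR/\delta)\rceil$$

during the first $R$ rounds. Then $d_v\le J\max(k,n)^2$. The number of parameters, and a common upper bound $B_*$ on the values $B$ in Fit, are both $U^{O(\log N)}$.

*Exact sampling.* It remains to implement the draws and estimates. We use the following result of Huber (2016). Given $C>1$ and a coin of unknown bias $\pi$ with $C\pi\le1/2$, one can generate a coin of bias exactly $C\pi$, using $O(C)$ flips and operations in expectation.

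**Lemma 4** *Suppose that we can evaluate measures $\mu$ and $\nu$, and draw from $\mu$. Suppose also that $\nu\le C\mu$ for a known $C>1$, and that $\nu(1)\le1/2$. Then we can draw from $\nu$ using $O(C)$ draws and evaluations in expectation.*

*Proof:* A trial draws $z$ from $\mu$ and keeps it with probability $\nu(z)/(C\mu(z))$. It succeeds with probability $\pi=\nu(1)/C$. Use such trials to generate a coin of bias $C\pi$. On tails, fail. On heads, run fresh trials until one succeeds, and return its value.

Each $z$ is returned with probability $\nu(z)$. If $\pi>0$, the last stage contributes $C\pi/\pi=C$ trials in expectation. If $\pi=0$, it is never entered. ∎

We can draw directly from $|\beta_{v,j}|$ at terminal nodes. At an inner node, a draw from $M$ chooses a coordinate of $\omega$ uniformly and makes two independent draws at the next depth.

By (3) and lemma 4, a draw from $|\beta_{v,j}|$ takes $O(B_*)$ draws from $M$. By lemmas 2 and 4, a draw from $Q$, at any stage of Fit, takes $O(B_*^2)$ draws from $M$. We evaluate $\beta$ and $M$ by figure 1, and $Q$ by replaying the updates of Fit. Each evaluation costs $U^{O(\log N)}$.

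Induction on depth bounds the expected cost of each such draw by $U^{O(\log^2N)}$. By (1), a draw from $\Gamma_v$ or $\Lambda_v$ needs at most $2^H$ sentences or draws from measures $Q$. It therefore obeys the same bound.

*The estimates.* By theorem 2 and (3), each step of the descent subtracts a function bounded by $4B_*$. It then divides by $\sqrt W\ge1$. So all functions in the descent are bounded by $1+4HB_*$, which supplies $W_{\max}$. Evaluating one of them takes a single call to the critic's test, and at most $H$ evaluations of features. Slice makes at most $4W_{\max}$ iterations in expectation.

Every estimated quantity is the expectation, under a measure from which we can draw, of a function bounded by $U^{O(\log N)}$. For Project, use $\omega_i(f)=|\omega_i|(f\operatorname{sign}\omega_i)$. Every required entrywise tolerance is at least $U^{-O(\log N)}$. By Hoeffding's inequality, $U^{O(\log N)}\log(1/\delta')$ fresh draws give failure probability at most $\delta'$.

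Stop the ideal run if the bound $R$ or $k$ is exceeded. Its expected number of estimates is $U^{O(\log^2N)}$. We can thus choose $\delta'=U^{-O(\log^2N)}$ so that the real and ideal runs coincide with probability at least $1-\delta/4$.

The expected total cost is $U^{O(\log^2N)}$. By Markov's inequality, the cost has a bound of the same form with probability at least $1-\delta/4$. Adding the four failure probabilities proves the theorem. ∎

### 9.5 Proofs of the Corollaries

Suppose that a procedure maps each proposal to a list of tests. Add the tests $1$ and $\operatorname{sign}\hat p$ to the list.

We can estimate $p(f)-\hat p(f)$ within $\eta/4$, using sentences and the samplers for $|\beta_{{\rm root},j}|$ from section 9.4. Object whenever an estimate exceeds $3\eta/4$ in absolute value. Except with a probability that can be absorbed into $\delta$, this is an $(\eta/2)$-critic, and acceptance implies $|p(f)-\hat p(f)|\le\eta$ for all listed tests.

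By theorem 3 and lemma 1, we obtain $q$ such that

$$|p(f)-q(f)|\le6\eta\quad\text{for every test in the final list.} \tag{9}$$

*Proof of corollary 1:* Let $\bar r=(1-\eta)r+\eta n^{-N}$ and $G=\ln(n^N/\eta)$. List the tests $G^{-1}\ln(\bar r/q)$ and $\operatorname{sign}(q-r)$.

Since $q(\ln(\bar r/q))\le0$, the first test gives

$$\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|\bar r)+6\eta G\le\mathrm{KL}(p\|r)+2\eta+6\eta G.$$

The second is the classical Scheffé test, and gives

$$\|q-r\|_1\le\|p-r\|_1+6\eta.$$

Apply the triangle inequality, and take $\eta=1/\mathrm{poly}(U)$ small enough. ∎

*Proof of corollary 2:* Let $\theta=\epsilon/10$ and $t_j=(1+\theta)^{-j}$ for $0\le j\le G$, where $G$ is least with $t_G\le\theta n^{-N}$. Put $x$ in bin $j$ if $t_{j+1}<p(x)\le t_j$. The sentences in no bin have total probability at most $\theta$.

Draw $D=\lceil2G/(\theta\delta)\rceil$ reference sentences from $p$. Let $C_i$ be the set of $x$ for which exactly $i$ references $x'$ have $p(x')\le p(x)$. The oracle decides membership in these classes.

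For the analysis, let $r(x)$ be the largest probability of such a reference, rounded down to $\{0,t_G,\dots,t_0\}$. Set $r(x)=0$ if there is none. Then $r\le p$, and $r$ is constant on each class.

If some reference in the bin of $x$ has $p(x')\le p(x)$, then $r(x)\ge p(x)/(1+\theta)$. By exchangeability, a fresh sentence lies in a given bin and has no such reference with probability at most $1/(D+1)$. By Markov's inequality, with probability at least $1-\delta/2$ these exceptional sentences have total mass at most $\theta$. In that case $\|p-r\|_1\le3\theta$.

List the tests $1_{C_i}\operatorname{sign}(q-t)$ for all $i$ and all $t\in\{0,t_G,\dots,t_0\}$. The function $\operatorname{sign}(q-r)$ is a sum of $D+1$ of them. So (9) gives

$$\|q-r\|_1\le\|p-r\|_1+6\eta(D+1).$$

With $\eta=\theta/(2(D+1))$, we obtain $\|p-q\|_1\le9\theta\le\epsilon$.

For an unambiguous grammar, unit weights give the uniform distribution on sentences of length $N$. Two membership queries then answer a comparison. ∎

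*Proof of corollary 3:* We use the standard hybrid argument. Choose $i\in[\ell]$ uniformly. Fix the first $i-1$ inputs of $\mathcal D$ to draws from $p$, fix the last $\ell-i$ to draws from $q$, and fix its coins. Acceptance, as a function of input $i$, is a random test $f$.

The expectation of $p(f)-q(f)$ is the difference in acceptance probabilities divided by $\ell$. If that difference exceeds $\epsilon$ in absolute value, then $|p(f)-q(f)|>\epsilon/(2\ell)$ with probability at least $\epsilon/(2\ell)$.

Take $\eta=\epsilon/(12\ell)$. In each round, list $O((\ell/\epsilon)\log(R/\delta))$ independent tests of this kind, where $R$ bounds the number of rounds. With probability at least $1-\delta/2$, every proposal with difference above $\epsilon$ receives a test that violates (9). The accepted proposal therefore has difference at most $\epsilon$. ∎

## References

D. Alvarez-Melis, V. Garg, and A. T. Kalai. 2022. Why GANs are overkill for NLP. arXiv:2205.09838.

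D. Angluin. 1987. Learning regular sets from queries and counterexamples. *Information and Computation*, 75.

D. Angluin and M. Kharitonov. 1995. When won't membership queries help? *Journal of Computer and System Sciences*, 50.

R. Bailly, X. Carreras, F. M. Luque, and A. Quattoni. 2013. Unsupervised spectral learning of WCFG as low-rank matrix completion. In *EMNLP*.

A. Bakshi et al. 2025. Learning the closest product state. In *STOC*.

O. Bousquet, R. Livni, and S. Moran. 2020. Synthetic data generators: sequential and private. In *NeurIPS*.

X. Cao and S. S. Vempala. 2025. Provable long-range benefits of next-token prediction. arXiv:2512.07818.

M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. 2016. Learning algorithms from natural proofs. In *CCC*.

A. Clark and N. Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *TACL*, 8.

S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. 2012. Spectral learning of latent-variable PCFGs. In *ACL*.

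A. De, I. Diakonikolas, and R. Servedio. 2015. Learning from satisfying assignments. In *SODA*.

C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. 2021. Outcome indistinguishability. In *STOC*.

A. Frieze and R. Kannan. 1999. Quick approximation to matrices and applications. *Combinatorica*, 19.

A. Frieze, R. Kannan, and S. Vempala. 2004. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51.

N. Golowich, A. Liu, and A. Shetty. 2025. Provably learning from modern language models via low logit rank. arXiv:2512.09892.

D. Hsu, S. M. Kakade, and P. Liang. 2012. Identifiability and unmixing of latent parse trees. arXiv:1206.3137.

D. Hsu, S. M. Kakade, and T. Zhang. 2009. A spectral algorithm for learning hidden Markov models. In *COLT*.

M. Huber. 2016. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25.

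S. M. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang. 2023. Learning hidden Markov models using conditional samples. arXiv:2302.14753.

A. Kalavasis, S. Li, and M. Zampetakis. 2026. PAC learning to sample: on computational aspects of language generation. arXiv:2611.33464.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. 1994. On the learnability of discrete distributions. In *STOC*.

J. Q. Li and A. R. Barron. 1999. Mixture density estimation. In *NIPS*.

A. Liu and A. Moitra. 2024. Model stealing for any low-rank language model. arXiv:2411.07536.

E. Mossel and S. Roch. 2005. Learning nonsingular phylogenies and hidden Markov models. In *STOC*.

Y. Sakakibara. 1990. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76.

L. Trevisan, M. Tulsiani, and S. Vadhan. 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*.

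L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. 1983. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12.
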